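\documentclass[11pt, fleqn]{article}

\title{On Clustering with Discounts under Arbitrary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\md}{$\calI$-\textsc{MedDis}\xspace}
\newcommand{\med}{$\calI$-\textsc{Med}\xspace}
\newcommand{\lam}{$\calI$-\textsc{Lam}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}

\maketitle

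\begin{abstract}
We characterize the constraints on the set of open facilities under which median clustering, with or without discounts, can be approximated. For any constraint, a $\rho$-approximation for ordinary weighted median on \emph{ultrametrics} yields a bi-criteria $(20,20\rho)$-approximation for median with discounts on \emph{all} metrics. The converse is immediate. The reason is that the cost function of every metric instance is dominated by a random laminar penalty function whose expectation is within a constant factor, on every set of facilities at once. Embedding into dominating trees cannot give such a guarantee.

We also show that the full hierarchy is needed. Given only an exact oracle for laminar families of fixed depth $h$, the best ratio for median with $n$ unit-demand clients is $n^{1/h}$ up to logarithmic factors. Depth one is known to suffice for center clustering with outliers. We give explicit constraints under which that problem has a $3$-approximation, while median is NP-hard to approximate within $n^{1/2-\epsilon}$.
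\end{abstract}

\section{Introduction}

This paper is about median clustering with discounts when the open facilities obey an arbitrary constraint. An instance of \md consists of clients $\calC$, facilities $\calF$, a metric $c$ on $\calC\cup\calF$ in which points may be co-located, demands $d_j\geq0$, discounts $r_j\geq0$, and a nonempty family $\calI$ of nonempty subsets of $\calF$. The task is to find $S\in\calI$ minimizing $\sum_{j\in\calC}d_j(c_{jS}-r_j)^+$, where $c_{jS}=\min_{i\in S}c_{ij}$ and $a^+=\max\{a,0\}$. The case without discounts is denoted by \med. The family $\calI$ comes from some class of constraints, such as matroids or knapsacks, and may be given by any encoding or oracle.

A \emph{bi-criteria $(\alpha,\beta)$-approximation} returns $S\in\calI$ with $\sum_jd_j(c_{jS}-\alpha r_j)^+\leq\beta\cdot\opt$. For a cardinality constraint, the factors $(9,6)$ were obtained by Guha and Munagala~\cite{gm} for uniform discounts and by Ganesh, Maggs and Panigrahi~\cite{gmp} in general. Deng~\cite{deng} improved them and gave the first constant factors for matroid and knapsack constraints. Like the earlier algorithms for matroid and knapsack median~\cite{kknss,kls,kumar,swamy}, these rest on a relaxation and a rounding designed for the constraint at hand. They leave open what it is about a constraint that makes constant factors possible.

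For center clustering the answer is known. Chakrabarty and Negahbani~\cite{cn} proved a dichotomy for center clustering with outliers under any down-closed constraint. The problem has a $3$-approximation if one can maximize, over $S\in\calI$, the total value of those parts of a given partition that $S$ meets. Otherwise it has no non-trivial approximation. We prove the corresponding characterization for median objectives, and show that it is a different one.

\paragraph{Our contributions}
A \emph{laminar penalty function} has the form
\[
\pi(S)=\sum_{Q\in\calL}\pi_Q\,\one[Q\cap S=\emptyset],\qquad \pi_Q\geq0,
\]
where any two sets of $\calL\subseteq2^\calF$ are disjoint or nested. We allow $\emptyset\in\calL$, which adds a constant. The \emph{depth} is the largest number of sets containing one facility. Let \lam be the problem of minimizing a given such function over $S\in\calI$. It involves neither clients nor distances.

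Our main structural result (Theorem~\ref{thm:structure}) holds for any metric and any non-decreasing cost functions $g_j$ with $g_j(0)=0$. It gives an efficiently computable distribution over laminar penalty functions such that, for every nonempty $S\subseteq\calF$,
\[
\sum_jg_j(c_{jS}/20)\leq\pi(S)\ \text{ always},\qquad\text{and}\qquad\E[\pi(S)]\leq\sum_jg_j(c_{jS}).
\]
The distribution does not depend on $\calI$. Conversely, every laminar penalty function is, apart from its constant term, exactly the median cost of a weighted ultrametric instance. A dichotomy follows (Theorem~\ref{thm:dichotomy}). For every class of constraints, a $\rho$-approximation for \lam gives a $(20,20\rho)$-approximation for \md, and an $(\alpha,\beta)$-approximation for \md gives a $\beta$-approximation for \lam. Thus, whatever the constraint, general metrics and discounts together cost only a constant factor over ordinary median on ultrametrics.

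The construction treats each distance scale separately. At each scale it groups the clients around random pivots, chosen so that the weight held by each client is a martingale. The weight of a client may go to different branches of the laminar family at different scales. Some such freedom is necessary, because embedding the points into random dominating ultrametrics loses $\Omega(\log n)$, even when the demands are known.

The condition of \cite{cn} is exact solvability of \lam at depth one, and we determine how much the depth matters. With an exact oracle for depth $h$, median with $n$ unit-demand clients has an $O(n^{1/h})$-approximation. With polynomially many queries, no algorithm beats $\Omega((n/\log^2n)^{1/h}/h^4)$, even for down-closed constraints (Theorem~\ref{thm:depth}). A constant factor therefore needs depth $\Omega(\log n/\log\log n)$, and depth $O(\log n)$ suffices. For depth one we also give a separation without oracles (Theorem~\ref{thm:separation}).

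Section~\ref{sec:application} gives applications. We obtain constant factors under any fixed number of polynomially bounded integer linear constraints together with one arbitrary budget, with no violation. We do the same when facilities are opened in pairs. The factors for stochastic matroid and knapsack center in \cite{deng} drop from $51.638+\epsilon$ and $117.263+\epsilon$ to $31.64$. We have not optimized the constant $20$, and specialized algorithms give better factors for the classical median problems. Capacities and outlier budgets constrain the assignment of clients and are not covered.

\paragraph{Related work}
Probabilistic tree embeddings~\cite{bartal,frt} reduce \med to ultrametrics with a loss of $O(\log|\calC\cup\calF|)$, for any constraint. Constant factors have come from other methods. For $k$-median, recent results include a $(2+\epsilon)$-approximation by iterative randomized rounding~\cite{bgh} and a preprint with the optimal factor $1+2/e+\epsilon$~\cite{openai}. Gupta, Moseley and Zhou~\cite{gmz} give pseudo-approximations under a constant number of side constraints. Bajpai and Chekuri~\cite{bc} study matroid median with individual radii, and Chakrabarty, Conroy and Sarkar~\cite{ccs} study clustering in several metrics at once. Anegg, Vargas Koch and Zenklusen~\cite{akz} reduce colorful center problems with general constraints to problems on a partition.

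Several of our ingredients are borrowed. Geometric radii and laminar families of balls appear in \cite{kls,deng}, where they are tied to an LP solution. The random pivoting rule is a weighted form of the one used for correlation clustering by Ailon, Charikar and Newman~\cite{acn}. Our derandomization combines the ordered filtering used in \cite{cn} with the convex decomposition technique of Carr and Vempala~\cite{cv}.

\subsection{Organization}

Section~\ref{sec:main} proves the structure theorem and the dichotomy. Section~\ref{sec:depth} treats bounded depth, and Section~\ref{sec:separation} separates center from median. Applications are in Section~\ref{sec:application}.

\section{Median with Discounts under Arbitrary Constraints}\label{sec:main}

\subsection{Metric Discretization and Pivoting}

Fix radii $t_1,\dots,t_L\geq0$ with $t_{l+1}\geq4t_l$. Also fix rational weights $w^l_j\geq0$ for each level $l$ and client $j$. For $\kappa\geq1$ and nonempty $S\subseteq\calF$, let
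\[
\Phi_\kappa(S)=\sum_{l=1}^L\sum_{j\in\calC}w^l_j\,\one[c_{jS}>\kappa t_l].
\]
Algorithm~\ref{algo:pivot} builds a penalty function from these data. We leave the choice of pivots open for now, and call any execution a \emph{run}. The number $\lambda^l_u$ is the \emph{load} of client $u$ at level $l$.

\begin{algorithm}[ht]
\caption{\textsc{LaminarPivot}}\label{algo:pivot}
\DontPrintSemicolon
$\calP\leftarrow$ the partition of $\calF$ into singletons\;
\For{$l=1,\dots,L$}{
 for each $j\in\calC$, let $E^l_j$ be the union of the parts of $\calP$ that contain a facility within distance $t_l$ of $j$, and set $\lambda^l_j\leftarrow0$\;
 $A\leftarrow\{j\in\calC:w^l_j>0\}$\;
 \While{$A\neq\emptyset$}{
  choose a \emph{pivot} $u\in A$, and let $N=\{u\}\cup\{j\in A:E^l_j\cap E^l_u\neq\emptyset\}$\;
  assign the clients of $N$ to $u$, and set $\lambda^l_u\leftarrow\sum_{j\in N}w^l_j$, $A\leftarrow A\setminus N$\;
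 }
 for each pivot $u$ of this level, merge the parts of $\calP$ inside $E^l_u$ into one part\;
}
\Return $\pi(S)=\sum_{l}\sum_{u}\lambda^l_u\,\one[E^l_u\cap S=\emptyset]$, where $u$ ranges over the pivots of level $l$\;
\end{algorithm}

\begin{lemma}\label{lem:run}
Every run returns a laminar penalty function of depth at most $L$. For every nonempty $S\subseteq\calF$,
\[
\Phi_5(S)\leq\pi(S)\leq\sum_{l}\sum_{u\in\calC}\lambda^l_u\,\one[c_{uS}>t_l].
\]
\end{lemma}
\begin{proof}
The sets $E^l_u$ of the pivots of one level are pairwise disjoint, so the depth is at most $L$. Each nonempty one becomes a part of $\calP$. Parts are never split, and the sets of later levels are unions of parts. Hence the family is laminar.

We claim that all parts have diameter at most $t_l$ when level $l$ starts. This is clear for $l=1$. If it holds at level $l$, every facility of $E^l_j$ is within $2t_l$ of $j$. A merged part then has diameter at most $4t_l\leq t_{l+1}$, which proves the claim.

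Suppose $j$ is assigned to $u$ at level $l$. If $j\neq u$, then $E^l_j$ and $E^l_u$ share a part. That part has diameter at most $t_l$ and is within $t_l$ of both clients. In either case $c_{ju}\leq3t_l$, so every facility of $E^l_u$ is within $5t_l$ of $j$. Thus $c_{jS}>5t_l$ implies $E^l_u\cap S=\emptyset$. Multiplying by $w^l_j$ and summing gives the first inequality. The second holds because $E^l_u$ contains every facility within $t_l$ of $u$.
\end{proof}

\subsection{Analysis}

The upper bound in Lemma~\ref{lem:run} is $\Phi_1(S)$ with loads in place of weights. A single run may put a huge load on a light client, but suitable runs cancel this on average.

\begin{lemma}\label{lem:load}
If each pivot of level $l$ is drawn from $A$ with probability proportional to $w^l$, then $\E[\lambda]=w$. Moreover, a distribution on polynomially many runs with $\E[\lambda]=w$ can be computed in deterministic polynomial time. Under either distribution, $\E[\pi(S)]\leq\Phi_1(S)$ for every nonempty $S$.
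\end{lemma}
\begin{proof}
Condition on the levels below $l$, which fixes the sets $E^l_j$, and omit the superscript $l$. Define the \emph{mass} of $u$ to be $w_u$ while $u\in A$, and $\lambda_u$ otherwise. Consider one draw with $u\in A$, and let $\Gamma=\{j\in A\setminus\{u\}:E_j\cap E_u\neq\emptyset\}$. If $u$ is drawn, its mass rises by $w(\Gamma)$. If a member of $\Gamma$ is drawn, its mass falls by $w_u$. Otherwise it does not change. The expected change is
\[
\frac{w_u}{w(A)}\,w(\Gamma)-\frac{w(\Gamma)}{w(A)}\,w_u=0.
\]
The mass starts at $w_u$ and ends at $\lambda_u$, so $\E[\lambda_u]=w_u$.

For the second assertion, consider the following linear system in variables $p=(p^l_j)$:
\begin{equation}
p\cdot(\lambda-w)\geq1\qquad\text{for the load vector $\lambda$ of every run.}\label{eq:system}
\end{equation}
Given any $p$, run the algorithm and always choose the pivot $u\in A$ with the smallest $p^l_u$. Every client $j$ assigned to $u$ has $p^l_u\leq p^l_j$, so $p\cdot\lambda\leq p\cdot w$. This is a separation oracle for \eqref{eq:system} that always finds a violated inequality. Loads are sums of input weights, so the inequalities have polynomial bit length. The ellipsoid method therefore produces polynomially many runs whose inequalities are already infeasible~\cite[Chapter~6]{gls}. By Farkas' lemma, some convex combination of their vectors $\lambda-w$ is zero, and linear programming finds it.

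The last assertion follows by taking expectations in Lemma~\ref{lem:run}.
\end{proof}

A \emph{cost function} is a non-decreasing $g:\mathbb{Q}_{\geq0}\to\mathbb{Q}_{\geq0}$ with $g(0)=0$ that can be evaluated in polynomial time. All input numbers are rational.

\begin{theorem}\label{thm:structure}
Given a metric and cost functions $g_j$, one can compute in polynomial time a distribution on polynomially many laminar penalty functions with the following property. For every nonempty $S\subseteq\calF$ and every $\pi$ in the support,
\[
\sum_{j\in\calC}g_j(c_{jS}/20)\leq\pi(S),\qquad\text{and}\qquad\E[\pi(S)]\leq\sum_{j\in\calC}g_j(c_{jS}).
\]
\end{theorem}
\begin{proof}
Let $c_{\min}$ and $c_{\max}$ be the smallest positive and the largest client-facility distance. If all these distances vanish, take $\pi=0$. Otherwise let $t_0=0$ and $t_l=4^{l-1}c_{\min}/6$, and let $L$ be the first index with $t_L\geq c_{\max}$. This $L$ is polynomial in the input length. Apply Lemma~\ref{lem:load} with $w^l_j=g_j(t_l)-g_j(t_{l-1})$.

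A client with $c_{jS}=0$ contributes nothing to $\Phi_1(S)$, to $\Phi_5(S)$, or to the sums in the theorem. For any other client and $\kappa\in\{1,5\}$, the contribution to $\Phi_\kappa(S)$ telescopes to $g_j(t_l)$. Here $l$ is the largest index with $\kappa t_l<c_{jS}$, and $1\leq l<L$. For $\kappa=1$ this is at most $g_j(c_{jS})$. For $\kappa=5$ we have $c_{jS}\leq5t_{l+1}=20t_l$, so it is at least $g_j(c_{jS}/20)$. Lemmas~\ref{lem:run} and~\ref{lem:load} now give both inequalities.
\end{proof}

\begin{remark*}
Theorem~\ref{thm:structure} has no analogue for tree embeddings. On the line, place a facility and a client of demand $2^{-j}$ at each point $j\in[n]$. For $a\geq2$, the set $S_a=\{1,\dots,a-1\}$ has median cost at most $4\cdot2^{-a}$. Let $c'\geq c$ be an ultrametric on $[n]$. For an integer $t\geq1$, each class of the equivalence relation $c'\leq t$ has at most $t+1$ points. The least point $a$ of each class, other than $a=1$, has $c'_{aS_a}>t$. Hence $\sum_ac'_{aS_a}\geq\sum_{t=1}^{n-1}(n/(t+1)-1)=\Omega(n\log n)$. So every distribution over such ultrametrics inflates the expected cost of some $S_a$ by $\Omega(\log n)$.
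\end{remark*}

\subsection{The Dichotomy}

The functions in Theorem~\ref{thm:structure} are not built as median costs. We now show that they are median costs all the same, for other clients and other distances.

\begin{lemma}\label{lem:realize}
Let $\pi$ be a laminar penalty function with $\emptyset\notin\calL$. In polynomial time one can construct clients, demands and an ultrametric such that $\sum_jd_jc_{jS}=\pi(S)$ for every nonempty $S\subseteq\calF$.
\end{lemma}
\begin{proof}
Merge repeated sets, and add $\calF$ and the singletons with penalty zero if they are absent. Then $\calL$ is a tree with root $\calF$, whose penalty is never paid. For a non-root $Q$, let $Q^+$ be its parent and let $\Pi(Q)=\sum_{Q'\subseteq Q}\pi_{Q'}$. Define heights $\eta$ and masses $m$ from the top down, starting with $\eta(\calF)=1$. If $\Pi(Q)=0$, set $\eta(Q)=m(Q)=0$. Otherwise set
\[
\eta(Q)=\eta(Q^+)\,\frac{\Pi(Q)-\pi_Q}{\Pi(Q)},\qquad m(Q)=\frac{\Pi(Q)}{\eta(Q^+)}.
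\]
Here $\eta(Q^+)>0$, since every non-root proper ancestor $R$ of $Q$ has $\Pi(R)-\pi_R\geq\Pi(Q)>0$. Heights do not increase going down, and they vanish at the singletons. In both cases,
\begin{equation}
m(Q)\,(\eta(Q^+)-\eta(Q))=\pi_Q.\label{eq:edge}
\end{equation}

Let the distance between two facilities be the height of the smallest set containing both. This is an ultrametric. For each minimal non-root set $Z$ with $\Pi(Z)>0$, place a client of demand $m(Z)$ at some facility of $Z$.

We claim that the total demand inside each non-root $Q$ is $m(Q)$. This is immediate if $\Pi(Q)=0$ or if $Q$ is one of the sets $Z$. Otherwise $\eta(Q)>0$, and by induction the children of $Q$ hold demand $(\Pi(Q)-\pi_Q)/\eta(Q)=m(Q)$.

Finally, $c_{jS}$ is the sum of $\eta(Q^+)-\eta(Q)$ over the sets $Q$ that contain the location of $j$ and miss $S$. Summing over the clients and using \eqref{eq:edge} gives $\pi(S)$.
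\end{proof}

\begin{theorem}\label{thm:dichotomy}
Fix any class of constraints and $\rho\geq1$. All algorithms below run in polynomial time.
\begin{enumerate}
\item \lam has a $\rho$-approximation if and only if \med has one on ultrametrics.
\item In that case, for any metric and any cost functions, one can find $S\in\calI$ with
\[
\sum_jg_j(c_{jS}/20)\leq\rho\min_{S^\star\in\calI}\sum_jg_j(c_{jS^\star}).
\]
In particular, \md has a bi-criteria $(20,20\rho)$-approximation.
\item If \md has a bi-criteria $(\alpha,\beta)$-approximation, then \lam has a $\beta$-approximation.
\end{enumerate}
Hence \lam, \med on ultrametrics, \med, and \md in the bi-criteria sense either all have constant-factor approximations, or none has.
\end{theorem}
\begin{proof}
A $\rho$-approximation for $\pi$ without its constant term is also one for $\pi$. So Lemma~\ref{lem:realize} reduces \lam to \med on ultrametrics. This gives the third assertion and one direction of the first. For the other direction, write $c_{jS}=\int_0^\infty\one[c_{jS}>t]\,dt$ and note that the balls of an ultrametric form a laminar family.

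For the second assertion, run the \lam algorithm on every function in the support given by Theorem~\ref{thm:structure}. Return the solution with the smallest $\sum_jg_j(c_{jS}/20)$. For an optimal $S^\star$, some $\pi$ in the support has $\pi(S^\star)\leq\sum_jg_j(c_{jS^\star})$. The solution $S$ found for this $\pi$ satisfies $\sum_jg_j(c_{jS}/20)\leq\pi(S)\leq\rho\,\pi(S^\star)$. For discounts, take $g_j(t)=d_j(t-r_j)^+$, so that $g_j(t/20)=d_j(t-20r_j)^+/20$.
\end{proof}

\section{Laminar Families of Bounded Depth}\label{sec:depth}

In this section we consider \med with $n$ clients of unit demand. The metric is given, but $\calI$ is accessible only through a \emph{depth-$h$ oracle}. This oracle receives a laminar penalty function of depth at most $h$ and returns an exact minimizer in $\calI$. We call $\calI$ down-closed if it is closed under taking nonempty subsets. For such $\calI$ the oracle also decides membership of $S$, by a query with a unit penalty on each singleton of $S$.

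\subsection{The Upper Bound}

\begin{lemma}\label{lem:upper}
A depth-$h$ oracle gives a polynomial time $12\tau$-approximation, where $\tau=\max\{4,\lceil n^{1/h}\rceil\}$.
\end{lemma}
\begin{proof}
Let $S^\star$ be optimal, and guess $M=\max_jc_{jS^\star}\leq\opt$. Use $h$ levels with $t_l=M\tau^{l-h}$. Let $w^l_j=t_{l+1}$ for $l<h$, and let $w^h_j=c_{\max}$. Considering the first level with $c_{jS}\leq5t_l$, if there is one, shows that every nonempty $S$ satisfies $\sum_jc_{jS}\leq5nt_1+5\Phi_5(S)$. Here $nt_1\leq\tau M$.

The top level contributes nothing to $\Phi_1(S^\star)$, so a geometric sum gives $\Phi_1(S^\star)\leq\frac43\tau\opt$. By Lemma~\ref{lem:load}, one of polynomially many runs has $\pi(S^\star)\leq\Phi_1(S^\star)$. By Lemma~\ref{lem:run}, the oracle's answer for that run costs at most $(5+\frac{20}{3})\tau\opt$.
\end{proof}

\subsection{A Hard Instance}

Let $H=h+1$, $s=\lceil\ln^2n\rceil$ and $b=\lfloor(n/(2H^3s))^{1/h}\rfloor$. We prove a lower bound of $b/(40H^4)$, so we may assume $b\geq40H^4$. For $l\in[H]$, let $k_l=sb^{H-l}$ and $D_l=1/k_l$. Then $k_1\leq n/(2H^3)$ and $D_1<\dots<D_H$.

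There are $n$ gadgets. Gadget $x$ has facilities $(x,1),\dots,(x,H)$ and one client, co-located with $(x,1)$. For $a<a'$, the distance between $(x,a)$ and $(x,a')$ is $D_{a'-1}$. Different gadgets are at distance $D_H$. This is an ultrametric. Let $P_{x,l}=\{x\}\times[l]$. The client of gadget $x$ pays at least $D_l$ if $S$ misses $P_{x,l}$. For $l\geq2$, it pays at most $D_{l-1}$ otherwise.

A nonempty $S$ is a \emph{decoy} if, for some $l$, it misses $P_{x,l}$ in at least $k_l$ gadgets. Every decoy costs at least $1$.

We also draw a hidden solution $S^\star$, independently in each gadget. For each $2\leq l\leq H$ and $a\in[l]$, with probability $4H^2k_l/n$ we close exactly the facilities $P_{x,l}\setminus\{(x,a)\}$. These probabilities sum to at most $8H^3k_2/n\leq4/b\leq1$. With the remaining probability the whole gadget is open. The expected cost of $S^\star$ is at most
\begin{equation}
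\sum_{l=2}^H4H^3k_lD_{l-1}\leq4H^4/b.\label{eq:hidden}
\end{equation}
Let $\calI$ consist of the decoys and the nonempty subsets of $S^\star$. It is down-closed.

\begin{lemma}\label{lem:query}
Fix a laminar penalty function $\pi$ of depth at most $h$. With probability at least $1-e^{-s/2}$ over $S^\star$, some decoy $S$ has $\pi(S)\leq\pi(S^\star)$.
\end{lemma}
\begin{proof}
We may assume $\emptyset\notin\calL$. For $B\subseteq\calF$, let $\phi(B)=\sum_{Q\in\calL:Q\subseteq B}\pi_Q$ be the penalty for closing $B$. The $h+1$ sets $P_{x,1},\dots,P_{x,H}$ share a facility, so one of them is not in $\calL$. Fix $l$ such that $X=\{x:P_{x,l}\notin\calL\}$ has size at least $n/H$. Let $\theta$ be a median of the values $\phi(P_{x,l})$ over $x\in X$. Let $X^-$ and $X^+$ be the gadgets of $X$ with value at most $\theta$ and at least $\theta$, respectively. Each has size at least $n/(2H)$.

We first find a decoy of penalty at most $k_l\theta$. For each $Q\in\calL$ that meets more than one gadget, join two of those gadgets by an edge. The resulting graph has maximum degree at most $hH<H^2$. So $X^-$ contains an independent set of size at least $n/(2H^3)\geq k_l$. Close $P_{x,l}$ in $k_l$ of its gadgets and open everything else. By independence, every missed set lies within a single gadget. Hence this decoy has penalty at most $k_l\theta$. If $l=1$, then $\theta=0$ and we are done.

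Now let $l\geq2$ and $x\in X^+$. Every set of $\calL$ inside $P_{x,l}$ is a proper subset of it, so
\[
\sum_{a\in[l]}\phi(P_{x,l}\setminus\{(x,a)\})\geq\phi(P_{x,l})\geq\theta.
\]
Fix an $a$ whose term is at least $\theta/H$, and call $x$ \emph{costly} if $S^\star$ closes that pattern in $x$. These events are independent, and the expected number of costly gadgets is at least $\frac{n}{2H}\cdot\frac{4H^2k_l}{n}=2Hk_l$. By the Chernoff bound there are at least $Hk_l$ of them, except with probability $e^{-Hk_l/4}\leq e^{-s/2}$. When there are that many, $\pi(S^\star)\geq k_l\theta$.
\end{proof}

\begin{theorem}\label{thm:depth}
Consider \med with $n$ unit-demand clients and a depth-$h$ oracle. There is a polynomial time $O(n^{1/h})$-approximation. Any randomized algorithm that makes $n^{O(1)}$ queries and succeeds with probability at least $1/2$ has ratio $\Omega((n/\log^2n)^{1/h}/h^4)$, even on ultrametrics with down-closed $\calI$.
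\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, let the oracle return the lexicographically first best decoy, unless $S^\star$ is strictly better, in which case it returns $S^\star$. This is a valid oracle, since no subset of $S^\star$ has a smaller penalty than $S^\star$.

Fix the algorithm's coins, and list the queries it makes when it always receives the best decoy. Append one more query, with a unit penalty on each singleton of its output. This list does not depend on $S^\star$. By Lemma~\ref{lem:query} and a union bound, with probability $1-o(1)$ a decoy is optimal for every query on the list. The true execution then follows the list. If its output is feasible, the last query shows that the output is contained in a decoy, so it costs at least $1$.

By \eqref{eq:hidden} and Markov's inequality, $\opt\leq40H^4/b$ with probability at least $9/10$. Hence, for some fixed $S^\star$, the output is infeasible or has ratio at least $b/(40H^4)$ with probability $9/10-o(1)$ over the coins. The stated bound follows from $(2H^3)^{1/h}\leq16$.
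\end{proof}

\section{Center versus Median}\label{sec:separation}

We now separate depth one from depth two with explicit constraints, using two known results. First, for down-closed $\calI$, an exact polynomial time algorithm for depth-one \lam gives a $3$-approximation for the robust supplier problem~\cite[Theorem~1]{cn}. In that problem one minimizes the largest connection distance after discarding a given number of clients. Second, given $N$ distinct points of $\mathbb{F}_q^2$, one can list all polynomials of degree at most $\ell$ that pass through more than $\sqrt{\ell N}$ of them, in time polynomial in $N$, $\ell$ and $q$~\cite{gs}.

\subsection{The Constraint}

Let $\varphi$ be a Boolean formula on $\ell$ variables, let $q\geq16\ell^2$ be a prime, and let $k=\lfloor q^2/(8\ell)\rfloor$. The facilities are the $n=2\ell q^2$ tuples $(x,y,i,\sigma)\in\mathbb{F}_q^2\times[\ell]\times\{0,1\}$. Those with the same $(x,y)$ form a \emph{cell}, and the two with the same $(x,y,i)$ form a \emph{pair}. For $z\in\{0,1\}^\ell$, define
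\[
P_z(X)=\sum_{i=1}^\ell z_iX^{i-1},\qquad B_z=\{(x,P_z(x),i,z_i):x\in\mathbb{F}_q,\ i\in[\ell]\}.
\]
A nonempty $S$ belongs to $\calI$ if its complement $B$ satisfies at least one of the following.
\begin{enumerate}
\item[(A)] $B$ contains a pair.
\item[(B)] $|B|\geq k$.
\item[(C)] $B\supseteq B_z$ for some assignment $z$ satisfying $\varphi$.
\end{enumerate}
This family is down-closed.

\begin{lemma}\label{lem:partition}
For these constraints, depth-one \lam can be solved exactly in polynomial time.
\end{lemma}
\begin{proof}
Drop the constant term and add singletons of penalty zero, so that $\calL$ is a partition of $\calF$ into $p$ parts. As before, $\phi(B)$ is the penalty for closing $B$. The best solution of type (A) is found by trying all pairs. For type (B), exactly $n-p$ facilities can be closed without closing a whole part. So the optimum closes the $(k-n+p)^+$ cheapest parts entirely. If $n-p\geq k$, this has penalty zero and we are done.

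Otherwise, at most $2(n-p)<2k$ facilities lie in parts of size two or more. Call a cell \emph{dirty} if it contains such a facility, and \emph{clean} otherwise. Every facility of a clean cell is a part with its own penalty. It suffices to compute a list of polynomially many assignments containing every $z$ for which $\phi(B_z)$ is less than the penalty of every pair. We can then test each of them against $\varphi$. Fix such a $z$. The set $B_z$ meets $q$ cells.

Suppose at most one of these cells is clean. Then $P_z$ passes through at least $q-1>\sqrt{2k\ell}$ of the fewer than $2k$ dirty cells. The algorithm of \cite{gs} therefore lists $P_z$, and hence $z$.

Suppose instead that two of them are clean. If, in each of the two, $B_z$ contained a facility at least as expensive as its partner, then $\phi(B_z)$ would be at least the average penalty of two pairs. This contradicts the choice of $z$. So in some clean cell, $B_z$ contains the strictly cheaper facility of every pair, and $z$ can be read off from that cell. This gives at most $q^2$ further candidates.
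\end{proof}

\subsection{Hardness of Median}

\begin{theorem}\label{thm:separation}
There is a class of down-closed constraints under which the robust supplier problem has a polynomial time $3$-approximation on all metrics. Under the same class, for every fixed $\epsilon\in(0,1/2)$, it is NP-hard to approximate \med with $n$ unit-demand clients within $n^{1/2-\epsilon}$, even on ultrametrics with two nonzero distances.
\end{theorem}
\begin{proof}
The first assertion follows from Lemma~\ref{lem:partition} and \cite{cn}. For the second, place one client at each facility. Let the distance be $1$ within a pair and $k$ between pairs. Every solution of type (A) or (B) costs at least $k$, so $\opt\geq k$ if $\varphi$ is unsatisfiable. If $z$ satisfies $\varphi$, then closing $B_z$ is feasible and costs $\ell q$. The gap is $k/(\ell q)\geq q/(16\ell^2)$. This exceeds $n^{1/2-\epsilon}$ when $q$ is a sufficiently large polynomial in $\ell$.
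\end{proof}

\section{Application}\label{sec:application}

\subsection{Constraints}

By Theorem~\ref{thm:dichotomy}, handling a new constraint only requires solving \lam. Below we view $\calL$ as a tree with root $\calF$ and the singletons as leaves.

\begin{theorem}\label{thm:constraints}
For each of the following constraints, \lam has a polynomial time $\rho$-approximation, and so \md has a bi-criteria $(20,20\rho)$-approximation.
\begin{enumerate}
\item $S$ is independent in a matroid. Here $\rho=1$.
\item $\sum_{i\in S}a_i\in Z$ and $\sum_{i\in S}b_i\leq W$. The vectors $a_i\in\mathbb{Z}^m$ have polynomially bounded entries, $m$ is fixed, $Z\subseteq\mathbb{Z}^m$ has a polynomial time membership test, and $b_i,W$ are arbitrary rationals. Here $\rho=1+\epsilon$ for any fixed $\epsilon>0$.
\item $S$ is the set of endpoints of at most $k$ edges of a given graph on $\calF$. Here $\rho=1$.
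\end{enumerate}
\end{theorem}
\begin{proof}
For a matroid, minimize $\sum_Q\pi_Q(1-y(Q))^+$ over the matroid polytope, and let $\bar y$ be optimal. Add the inequality $y(Q)\geq1$ if $\bar y$ satisfies it, and $y(Q)\leq1$ otherwise. The objective is linear on the resulting polytope. A matroid polytope intersected with integer bounds on a laminar family is integral~\cite{edmonds}, so an optimal vertex solves \lam. If that vertex is zero, any feasible singleton is as good.

For the second constraint, guess the largest penalty $M$ paid by an optimal solution. Require all sets of larger penalty to be met. If $M>0$, round the other penalties down to multiples of $\epsilon M/|\calL|$, which loses at most $\epsilon M$ in total. Make the tree binary by adding sets of penalty zero. For each node $Q$, compute the least value of $\sum_{i\in S\cap Q}b_i$ for every state. A state records whether $S\cap Q$ is empty, the vector $\sum_{i\in S\cap Q}a_i$, and the rounded penalty paid inside $Q$. There are polynomially many states, and the table of a node follows from those of its children. At the root, take the feasible state of least penalty.

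For the third constraint, use a variable $x_e\in\{0,1\}$ for each edge, which supplies $x_e$ units of flow at both endpoints. Each non-root $Q$ passes its inflow to its parent on two arcs, carrying $y_Q\in\{0,1\}$ and $y'_Q\in\{0,\dots,2k\}$. The root absorbs between $2$ and $2k$ units. Maximizing $\sum_Q\pi_Qy_Q$ subject to flow conservation solves \lam. In every column of the conservation matrix, the absolute values sum to at most two. Integer programs of this form are solvable in polynomial time, by the theorem of Edmonds and Johnson~\cite{ej}.
\end{proof}

\begin{remark*}
The second case includes a single knapsack, as well as mixed packing, covering and equality constraints, and its ratio does not depend on $m$. In the third case, pairs cannot be replaced by triples. With a client at each facility, deciding whether $\opt=0$ would include exact cover by $3$-sets.
\end{remark*}

\subsection{Objectives}

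The freedom in the cost functions covers several other objectives, for any constraint with a $\rho$-approximation for \lam. Taking $g_j(t)=d_jt^p$ for a fixed integer $p\geq1$ gives the ratio $20^p\rho$, which includes the $k$-means objective. Taking $g_j(t)=\min\{d_jt,P_j\}$ gives the ratio $20\rho$ for median with client penalties $P_j$. Hard radii $R_j$, if feasible, are met within a factor of $20$ by adding a sufficiently large multiple of $\one[t>R_j]$ to $g_j$.

We finish with two objectives that are not sums over clients. In \emph{unassigned stochastic center clustering}, independent points take random locations in $\calC$ with given distributions. One minimizes the expected largest distance from a point to $S$. In \emph{ordered median}, one minimizes $\sum_{\ell=1}^na_\ell\Top_\ell(S)$. Here $a_\ell\geq0$, $n=|\calC|$, and $\Top_\ell(S)$ is the sum of the $\ell$ largest connection distances. The passage to discounts below follows \cite{gm,deng} for the former and \cite{cs} for the latter.

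\begin{theorem}\label{thm:objectives}
Suppose \lam has a polynomial time $\rho$-approximation. Under the same constraint, unassigned stochastic center clustering has a $\frac{20e}{e-1}\rho$-approximation, and ordered median has a $120\rho$-approximation.
\end{theorem}
\begin{proof}
Let $d_j$ be the expected number of points at $j$, and let $\Lambda_S(t)=\sum_jd_j\one[c_{jS}>t]$. The probability that some point is farther than $t$ from $S$ is at most $\min\{1,\Lambda_S(t)\}$. By independence it is at least $1-e^{-\Lambda_S(t)}\geq(1-1/e)\min\{1,\Lambda_S(t)\}$. So the objective lies between $(1-1/e)\Psi(S)$ and $\Psi(S)$, where
\[
\Psi(S)=\int_0^\infty\min\{1,\Lambda_S(t)\}\,dt=\min_{r\geq0}\Big(r+\sum_jd_j(c_{jS}-r)^+\Big).
\]
The minimum is attained at zero or at a client-facility distance. Solve \md with each such uniform discount $r$, and keep the solution with the smallest $\Psi$. For the $r$ attaining $\Psi(S^\star)$, where $S^\star$ is optimal, the solution satisfies $\Psi(S)\leq20r+\sum_jd_j(c_{jS}-20r)^+\leq20\rho\,\Psi(S^\star)$.

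For ordered median, round each index $\ell$ down to a power of two, losing a factor of two. Recall that $\Top_\ell(S)=\min_{r\geq0}(\ell r+\sum_j(c_{jS}-r)^+)$, with the minimum attained at the $\ell$-th largest distance. Guess $M=\max_jc_{jS^\star}$. For each remaining $\ell$, let $r_\ell$ be the $\ell$-th largest distance of $S^\star$, rounded up to the set $\{M2^{-i}:0\leq i\leq\lceil\log_2n\rceil\}$. This sequence is monotone, so for each $M$ it has $O(n^2)$ possible values, and we try them all. The rounding at most doubles a distance or raises it to at most $M/n$. Therefore $\ell r_\ell+\sum_j(c_{jS^\star}-r_\ell)^+\leq3\Top_\ell(S^\star)$. Apply Theorem~\ref{thm:dichotomy} with $g_j(t)=\sum_\ell a_\ell(t-r_\ell)^+$. The solution satisfies
\[
\frac1{20}\sum_\ell a_\ell\Top_\ell(S)\leq\sum_\ell a_\ell\,\ell r_\ell+\sum_jg_j(c_{jS}/20)\leq3\rho\sum_\ell a_\ell\Top_\ell(S^\star),
\]
and the initial factor of two gives $120\rho$.
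\end{proof}

Since $20e/(e-1)<31.64$, Theorems~\ref{thm:constraints} and~\ref{thm:objectives} give $31.64$-approximations for unassigned stochastic matroid center and knapsack center.

\end{document}
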